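# Active Exploration on a Single Trajectory

Claude

*Autonomous unpublished manuscript*

**Abstract.** A learner that measures several sites often cannot choose freely where its next sample comes from. Active exploration models this constraint by a known Markov decision process (MDP): the learner follows one trajectory of length $n$ and estimates a mean at every state, without knowing the variances. Tarbouriech and Lazaric obtained regret $\tilde O(n^{-1/3})$ under mixing assumptions. They left open whether these assumptions are needed and whether the problem is harder than its bandit counterpart. We answer both questions. With $S$ states, diameter $D$ and observations of bounded kurtosis, the minimax relative regret is $\Theta((SD/n)^{2/3})$ after a polynomial burn-in. The upper bound uses empirical means and no mixing assumption, and the lower bound holds for every estimator. Our main tool collects $N$ independent stationary episodes along one trajectory with only $O(\sqrt{SN})$ relocations. It also determines the cost of using a single trajectory for a general smooth convex objective, which is $\Theta(\min\{S^{1/3}(D/n)^{2/3},(D/n)^{1/2}\})$.

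## I. Introduction

Many data collection tasks ask for accurate estimates of several means from a fixed budget of samples. Noisier sources should receive more samples, but the noise levels must be learned along the way. When any source can be sampled at any time, this is active learning in multi-armed bandits [1], [2]. For the sum of the estimation variances, adaptive rules then lose only a fraction $\tilde O(1/n)$ of a budget of $n$ samples [3]–[5].

A robot or a drifting sensor has less control. It needs time to reach a site, and it may be carried away from that site at random. Tarbouriech and Lazaric [6] therefore placed the sources at the states of a known MDP and compared the learner with the best stationary allocation. Their algorithm has regret $\tilde O(n^{-1/3})$ when all stationary policies induce ergodic, reversible chains. They asked for a lower bound that would compare the problem with the bandit case, and whether ergodicity is necessary. For known smooth functions of the visit frequencies, the best general rate we are aware of is $\tilde O(n^{-1/2})$ [7].

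We show that *the optimal exponent is $2/3$*. The error at a state is governed by the expected reciprocal of its visit count, so fluctuations of the counts have a quadratic cost. Correcting them takes travel time, which has a linear cost. The rate comes from balancing the two. Our contributions are as follows.

1) *Collecting independent episodes with few relocations (Section III).* We obtain $N$ independent stationary episodes of any length with at most $4\sqrt{SN}$ relocations in expectation, however slowly the policy mixes.

2) *Optimizing smooth objectives on one trajectory (Section IV-A).* For every smooth function of the visit frequencies, the expected gap to the stationary optimum is $O(\min\{S^{1/3}(D/n)^{2/3},(D/n)^{1/2}\})$.

3) *Exploring with unknown variances (Section IV-B).* A three-stage learner attains relative regret $O((SD/n)^{2/3})$ in every communicating MDP, for observations of bounded kurtosis. The guarantee is for the true mean squared error, including the bias caused by adaptive sampling.

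4) *Proving matching lower bounds (Section V).* Both rates are optimal in $S$, $D$ and $n$, with no logarithmic gap. Active exploration in MDPs is thus polynomially harder than in bandits.

## II. Related Work

Our results concern adaptive allocation and convex objectives in MDPs, and the proofs draw on the simulation of random walks.

**Adaptive allocation in bandits** was studied for the largest mean squared error by Antos et al. [1] and Carpentier et al. [2]. For the count-based loss $\sum_s v_s/T_s$, where $v_s$ is a variance and $T_s$ a sample size, the relative regret is $\tilde O(1/n)$ [3]–[5]. In these works the learner sets the sample sizes directly.

**Convex objectives in MDPs** include maximum-entropy exploration [8] and are treated in general in [9]. Mutti et al. [10] show that an objective evaluated on finitely many trajectories can differ from its value at the expected occupancy. Cheung [7] obtains the rate $\tilde O(n^{-1/2})$ for smooth objectives along one trajectory, even with unknown transitions. Mutný et al. [11] study experimental design in episodic MDPs, where resets are free. We use the model of [6], which has known transitions and no resets.

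**Joining short random walks** is an established technique in parallel algorithms. Łącki et al. [12] use the fact that stationary walks start and end at each vertex about equally often. Revealing pre-sampled moves from stacks is also classical [13]. Our addition is an online rule for where to restart, with a martingale bound on the number of restarts. A balance of quadratic and linear costs also produces the exponent $2/3$ in trading with transaction costs [14].

## III. Error and Travel Time Analysis

Section III-A states the problem. Section III-B separates the error into a linear and a quadratic part. Section III-C gives the sampling procedure that controls both. All proofs are in the Appendix, and $c,C$ denote positive universal constants whose values may change.

### A. Active Exploration Primer

The MDP has $S$ states, finitely many actions and a known kernel $p$. At step $t=1,\dots,n$ the learner is in state $s_t$, receives an independent observation from the law $\nu_{s_t}$, and picks an action $a_t$. The next state is drawn from $p(\cdot\mid s_t,a_t)$. Let $T_s$ be the number of these steps spent in $s$.

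**Assumption 1** (Diameter [15]). For some $D\ge1$ and every target state, there is a stationary policy that reaches the target from any state in at most $D$ expected steps.

A *trip* to $s$ means following this policy until $s$ is reached.

**Assumption 2** (Observations). Each $\nu_s$ is supported on $[0,1]$. It has mean $\mu_s$, variance $v_s\ge v_0>0$ and fourth central moment at most $\kappa v_s^2$.

One may always take $\kappa=1/v_0$. The learner knows neither $v_0$ nor $\kappa$.

A distribution $\lambda$ on state-action pairs is *stationary* if $\sum_a\lambda(s',a)=\sum_{s,a}\lambda(s,a)p(s'\mid s,a)$ for all $s'$. Let $\mathcal H$ be the polytope of state marginals of such distributions. Define
$$\Phi(\eta)=\sum_s\frac{v_s}{\eta_s},\qquad \Phi^*=\Phi(\eta^*)=\min_{\eta\in\mathcal H}\Phi(\eta).$$
Taking exactly $n\eta^*_s$ samples at each state would give total error $\Phi^*/n$. The *relative regret* of estimates $\hat\mu_s$ is
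$$\rho_n=\frac{n}{\Phi^*}\sum_s\mathbb E(\hat\mu_s-\mu_s)^2-1. \tag{1}$$
In the normalization of [6], the regret is $(\Phi^*/S)\rho_n$.

### B. Estimation Error with Random Visit Counts

Put
$$r_s=\frac{v_s}{\Phi^*(\eta_s^*)^2},\qquad w_s=r_s\eta^*_s,\qquad G(y)=1-\langle r,y\rangle,\qquad \|x\|_*^2=\sum_s w_s\Big(\frac{x_s}{\eta^*_s}\Big)^2 .$$
The weights $w_s$ sum to one. For a positive vector $y$, let $z_s=y_s/\eta_s^*$. The identity $1/z-1=(1-z)+(z-1)^2/z$ gives
$$\frac{\Phi(y)}{\Phi^*}-1=G(y)+\sum_s w_s\frac{(z_s-1)^2}{z_s}. \tag{2}$$

**Remark 1** (Two Sources of Regret). At $y=T/n$, the last term of (2) is the convexity penalty of a reciprocal count. Zhang et al. [16] identify this penalty for SGD with preempted workers. The term $G$ is an ordinary average-reward regret for the reward $r$, so fluctuations of mean zero do not affect its expectation.

We handle $G$ with the usual gap decomposition and span bound [15], [17].

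**Lemma 1** (Cost of a Step). *Let $\omega=2v_0/(S^2D)$. Then $w_s,\eta^*_s\ge\omega$ and $r_s\le1+D$ for all $s$. Moreover, there are gaps $\Delta(s,a)\in[0,1+D]$ with the following properties.*

*(a) Under any policy and from any state, $\mathbb E\sum_{t\le\ell}r_{s_t}\le\ell+D$ for every $\ell$, and*
$$n\,\mathbb E\,G(T/n)\le D+\mathbb E\sum_{t\le n}\Delta(s_t,a_t).$$

*(b) The expected sum of the gaps along a trip is at most $2D$.*

*(c) If $\lambda$ is stationary with marginal $\eta$, then $\sum_{s,a}\lambda(s,a)\Delta(s,a)=G(\eta)$.*

### C. Travel Time with Stitched Blocks

Fix a stationary $\lambda$ with marginal $\eta$. Let $\pi(a\mid s)=\lambda(s,a)/\eta_s$, with $\pi$ arbitrary where $\eta_s=0$. A *block* consists of $\tau$ steps of $\pi$, and it *ends* at the state reached after its last action. Let $Q$ be the $\tau$-step kernel of $\pi$, so that $\eta Q=\eta$.

Independent blocks started from $\eta$ have unbiased counts, and their variance is bounded without any mixing. However, a trip before each block is too expensive. The following procedure draws all starting states in advance and chooses the order in which to use them.

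**Procedure** $\mathrm{Stitch}(\lambda,\tau,N)$. Draw $N$ independent states from $\eta$ and place one ticket at each. Let the row vector $y$ count the unused tickets. While $y\ne0$:

1. If the current state has no ticket, make a trip to a state $s$ satisfying
$$y(s)>0\quad\text{and}\quad (yQ)(s)\le y(s). \tag{3}$$
2. Remove one ticket from the current state and run one block.

A state satisfying (3) exists, because $yQ$ puts mass at most $\sum_s y(s)$ on the support of $y$. At such a state, the remaining blocks are expected to produce no more arrivals than there are tickets.

**Theorem 1** (Stitching). *Up to their order, the blocks produced by $\mathrm{Stitch}(\lambda,\tau,N)$ are distributed as $N$ independent blocks started from $\eta$. The number $J$ of trips satisfies $J\le N$ and*
$$(\mathbb E J^2)^{1/2}\le4\sqrt{SN}.$$

## IV. Optimizing the Exploration Policy

We first tune the block length for a known smooth objective. We then turn to active exploration, where the objective is unknown and is unbounded near the boundary of the simplex.

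### A. Known Smooth Objectives

**Assumption 3** (Smoothness). The function $F$ is differentiable on the simplex over states. For all $x,y$ in the simplex,
$$|F(x)-F(y)|\le\|x-y\|_1,\qquad F(y)\le F(x)+\langle\nabla F(x),y-x\rangle+\tfrac12\|y-x\|_2^2 .$$

Write $\gamma_n=\min\{S^{1/3}(D/n)^{2/3},(D/n)^{1/2}\}$.

**Theorem 2** (Single-Trajectory Gap). *Suppose Assumptions 1 and 3 hold and $n\ge D$. Let $\lambda$ be stationary with marginal $\eta$, and let $\tau=\lceil n\gamma_n\rceil$. The first $n$ steps of $\mathrm{Stitch}(\lambda,\tau,\lceil n/\tau\rceil)$ satisfy*
$$\mathbb E\,F(T/n)-F(\eta)\le28\gamma_n .$$

**Remark 2** (Origin of the Exponent). With $N$ blocks, the fluctuations cost order $1/N$. A trip before every block would cost $DN/n$ and lead to the rate $(D/n)^{1/2}$. Stitching lowers the travel cost to order $D\sqrt{SN}/n$.

### B. Unknown Variances

To *plan*, the learner splits the observations collected so far at each state into consecutive pairs $(X,X')$. It lets $\hat v_s$ be the average of $(X-X')^2/2$ over these pairs, raised to $1/n$ if it is smaller. It then finds a stationary $\hat\lambda$ whose marginal $\hat\eta$ minimizes $\sum_s\hat v_s/\eta_s$ over $\mathcal H$. This is a convex program, and errors in its input have only a quadratic cost.

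**Lemma 2** (Planning Error). *Write $\hat v_s=(1+e_s)v_s$, and suppose $\max_se_s^2\le\omega/8$. Then $\eta_s^*/2\le\hat\eta_s\le2\eta^*_s$ for all $s$, and*
$$G(\hat\eta)+\tfrac18\|\hat\eta-\eta^*\|_*^2\le2\sum_sw_se_s^2 .$$

**A Three-Stage Learner.** Set
$$u=\Big(\frac n{SD}\Big)^{1/3},\quad k=\lceil u\rceil,\quad\tau=\lceil Du\rceil,\quad N_2=\lceil Su\rceil,\quad N_3=\lceil n/\tau\rceil-N_2 .$$

1. For each state $s$, repeat $2k$ times: make a trip to $s$ and take one step there.
2. Plan $\hat\lambda^{(2)}$ and run $\mathrm{Stitch}(\hat\lambda^{(2)},\tau,N_2)$.
3. Plan $\hat\lambda^{(3)}$ and run $\mathrm{Stitch}(\hat\lambda^{(3)},\tau,N_3)$.

The learner stops after $n$ steps. At each state it returns the empirical mean of all observations, or $1/2$ if there are none.

**Theorem 3** (Regret of Active Exploration). *Under Assumptions 1 and 2, for all $n\ge(CSD/v_0)^C$, the three-stage learner satisfies*
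$$\rho_n\le C\kappa\Big(\frac{SD}{n}\Big)^{2/3}.$$

**Remark 3** (Rarely Visited States). The bound has no factor $1/\min_s\eta_s^*$. A state with a large marginal value $r_s$ cannot be revisited often within a block, since Lemma 1(a) limits the reward that any policy can collect. This caps the contribution of every state to the variance term.

## V. Optimality of the Rates

The hard instance has $m\ge2$ sites and parameters $d\ge1$ and $\varepsilon\in(0,1/2]$. Its states are the pairs $(i,b)$ with $i\in\{1,\dots,m\}$ and $b\in\{0,1\}$. The states with $b=1$ will be the more valuable ones, and the initial state is $(1,0)$.

At each step, with probability $\varepsilon$, the learner is *displaced* to a uniformly random state. Otherwise its action takes effect:

- *Work* keeps the site and draws $b$ uniformly.
- *Move to $j$* sets $b=0$. It changes the site to $j$ with probability $1/d$ and otherwise keeps it.

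All transition probabilities are positive, so every stationary policy is ergodic. Under *work*, the uniform distribution $\bar\eta$ is stationary. To reach a state at site $j$, one can move when away from $j$ and work when at $j$. This succeeds within two steps with probability at least $1/(8d)$, so the diameter is at most $16d$.

For any policy, define the lost time and the imbalance by
$$\alpha=\frac12-\frac1n\,\mathbb E\sum_iT_{(i,1)},\qquad\beta=\mathbb E\|T/n-\bar\eta\|_1 .$$

**Lemma 3** (Lost Time or Imbalance). *There is a universal $U_0\ge1$ such that, if $U=n\varepsilon/m\ge U_0$, then every policy has $\alpha\ge0$ and*
$$\alpha\ge c\,\frac{dm\sqrt U}{n}\qquad\text{or}\qquad\beta\ge\frac c{\sqrt U}.$$

Each lower bound follows by choosing the displacement rate so that the two alternatives are equally costly.

**Theorem 4** (Lower Bounds). *Let $S\ge4$ and $D\ge16$. In each part, the MDP has at most $S$ states and diameter at most $D$.*

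*(a) If $n\ge CD$, there are an MDP and a convex $F$ satisfying Assumption 3 such that every policy has $\mathbb E\,F(T/n)-\min_{\mathcal H}F\ge c\gamma_n$.*

*(b) If $n\ge CSD$, there is an MDP with the following property. For every learner, using any estimator, some observation laws satisfying Assumption 2 with $v_0=1/200$ and $\kappa=4$ give*
$$\rho_n\ge c\Big(\frac{SD}n\Big)^{2/3}.$$

The proof of (b) also bounds the count-based loss, even when the variances are known; see (11). The separation from the bandit rate $\tilde O(1/n)$ therefore holds for the loss used in [3]–[5].

## VI. Discussion and Conclusion

Against the stationary benchmark, active exploration in a known MDP has minimax relative regret of order $(SD/n)^{2/3}$ for bounded kurtosis and large $n$. A finite diameter suffices, and ergodicity is not needed. The added difficulty over bandits comes from displacements that are too rare to average out and too frequent to undo cheaply.

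These are worst-case statements. In the hard instance the displacement rate decreases like $n^{-1/3}$, so a fixed, rapidly mixing MDP may allow a faster rate. We have not optimized the burn-in or the dependence on $\kappa$. Our learner also uses the kernel to plan and to select destinations, and the case of unknown transitions requires a separate analysis.

## Appendix

We use Burkholder's inequality [18] in the following form. If a martingale $M$ starts at zero and has increments bounded by one, then
$$\|M_\sigma\|_{L^4}^2\le C\big(\|\langle M\rangle_\sigma\|_{L^2}+1\big) \tag{4}$$
for every bounded stopping time $\sigma$. Here $\langle M\rangle$ is the sum of the conditional variances.

***Proof of Lemma 1.*** The policy that always heads for $s$ has mean return time at most $D+1\le2D$. Averaging the stationary distributions of these $S$ policies gives a point of $\mathcal H$ with all coordinates at least $1/(2SD)$. Since $v_s\le1/4$, we get $\Phi^*\le S^2D/2$. Both $w_s$ and $\eta_s^*$ are at least $v_s/\Phi^*\ge\omega$.

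First-order optimality of $\eta^*$ says that $\max_{\eta\in\mathcal H}\langle r,\eta\rangle=1$. By linear programming duality, there is a function $h$ with
$$\Delta(s,a):=1-r_s+h(s)-\sum_{s'}p(s'\mid s,a)h(s')\ge0 .$$
For any policy and any stopping time $\sigma$ of finite mean, telescoping gives
$$\mathbb E\sum_{t\le\sigma}\Delta(s_t,a_t)=\mathbb E\sum_{t\le\sigma}(1-r_{s_t})+h(s_1)-\mathbb E\,h(s_{\sigma+1}). \tag{5}$$
Apply (5) to a trip from $s$ to $s'$. As $\Delta$ and $r$ are nonnegative, $h(s')-h(s)\le D$. The definition of $\Delta$ now gives $r_s+\Delta(s,a)\le1+D$, and (5) gives (a) and (b). For (c), the terms in $h$ cancel by stationarity. ∎

***Proof of Theorem 1.*** Pre-sample $N$ independent blocks started from $\eta$, and reveal only their starting states. These are the tickets. When a ticket at $x$ is used, reveal the unused block of smallest index that starts at $x$. This choice does not depend on the unrevealed parts, so given the past the block has the law of $\pi$ run from $x$. The construction therefore reproduces the procedure. It uses every pre-sampled block once, which proves the first claim. At most one trip precedes each block, so $J\le N$.

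After $j$ blocks, let $y_j$ be the ticket vector and let $A_j(s)$ count the blocks that have ended at $s$. Define
$$M_j=A_j+y_jQ-y_0 .$$
A block from $x$ to $x'$ changes $M(s)$ by $\mathbf 1\{x'=s\}-Q(x,s)$, so $(M_j(s))_{j=0}^N$ is a martingale. Its final value $A_N(s)-y_0(s)$ is a sum of $N$ independent copies of $\mathbf 1\{\text{end}=s\}-\mathbf 1\{\text{start}=s\}$. Each copy has mean zero and variance at most $2\eta_s$. Doob's inequality yields
$$\big\|\max_j|M_j(s)|\big\|_{L^2}\le2\sqrt{2N\eta_s}.$$

Suppose that $s$ is selected as a destination after $j$ blocks, and that $i$ trips to $s$ have already been made. The state $s$ still has a ticket. Hence every earlier block or trip that ended at $s$ was followed by a block from $s$, and $y_0(s)-y_j(s)\ge A_j(s)+i$. By (3),
$$M_j(s)\le(y_jQ)(s)-y_j(s)-i\le-i .$$
The total number of trips to $s$ is thus at most $\mathbf 1\{y_0(s)>0\}+\max_j|M_j(s)|$. The indicator has $L^2$ norm at most $\sqrt{N\eta_s}$. Summing over states,
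$$\|J\|_{L^2}\le(1+2\sqrt2)\sum_s\sqrt{N\eta_s}\le4\sqrt{SN}.\qquad∎$$

***Proof of Theorem 2.*** Let $N=\lceil n/\tau\rceil\le2n/\tau$, and run the procedure to completion. Let $B$ be the vector of visit counts within blocks and $W$ the total duration of the trips. By Theorem 1, $B/(N\tau)$ is an average of $N$ independent points of the simplex with mean $\eta$. Smoothness gives
$$\mathbb E\,F\big(B/(N\tau)\big)\le F(\eta)+\frac1{2N}\le F(\eta)+\frac\tau{2n}.$$
At most $W+\tau$ steps occur after time $n$, so $\|T-B\|_1\le2W+\tau$. Therefore $\|T/n-B/(N\tau)\|_1\le2(W+\tau)/n$.

We have $\tau\ge(SD^2n)^{1/3}$ or $\tau\ge(Dn)^{1/2}$. In either case,
$$\mathbb EW\le D\min\{N,4\sqrt{SN}\}\le4\sqrt2\,\tau .$$
By the Lipschitz condition, the gap is at most $(5/2+8\sqrt2)\tau/n\le28\gamma_n$. ∎

***Proof of Lemma 2.*** Let $z_s=\hat\eta_s/\eta^*_s$ and $V=\sum_sw_s(z_s-1)^2/z_s$. Optimality of $\hat\eta$ gives
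$$0\ge\sum_sw_s(1+e_s)\Big(\frac1{z_s}-1\Big)=G(\hat\eta)-\sum_sw_se_s(z_s-1)+\sum_sw_s(1+e_s)\frac{(z_s-1)^2}{z_s}.$$
Using $1+e_s\ge1/2$ and $e(z-1)\le e^2z+(z-1)^2/(4z)$, we obtain
$$G(\hat\eta)+V/4\le\sum_sw_se_s^2z_s .$$
Now $G(\hat\eta)\ge0$ and $\sum_sw_sz_s=\langle r,\hat\eta\rangle\le1$, so $V\le\omega/2$. Since $w_s\ge\omega$, this forces $(z_s-1)^2/z_s\le1/2$, that is, $z_s\in[1/2,2]$. Inserting $z_s\le2$ on both sides of the last display finishes the proof. ∎

***Proof of Theorem 3.*** Write $\mathsf P$ for any quantity bounded by $(CSD/v_0)^C$. For fixed $a<b$, an inequality $\mathsf Pn^a\le n^b$ holds once the constant in the burn-in is large enough. We use finitely many such inequalities.

For the analysis, run all three stages to completion. The vector $T$ still counts only the first $n$ steps. For $i\in\{2,3\}$, let $n_i=N_i\tau$, let $B^{(i)}$ be the counts within the blocks of stage $i$, and let $J_i$ be its number of trips. Let $W$ be the number of steps outside blocks, including stage 1. The parameter choices and Theorem 1 give
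$$\frac nu\le n_2\le\frac{4n}u,\qquad\frac n2\le n_3\le n,\qquad n\le n_2+n_3\le n+\tau,\qquad\|J_i\|_{L^2}\le CSu .$$
We also have $|T_s-B^{(2)}_s-B^{(3)}_s|\le W+\tau$ for every $s$.

*Step 1: A good event.* Call a plan *accurate* if it meets the hypothesis of Lemma 2. Call stage $i$ *full* if $B^{(i)}_s\ge n_i\hat\eta^{(i)}_s/2$ for all $s$. Define the following nested events.

- $\mathcal E_2$: the plan of stage 2 is accurate.
- $\mathcal E_3$: $\mathcal E_2$ holds, stage 2 is full, and the plan of stage 3 is accurate.
- $\mathcal E$: $\mathcal E_3$ holds, stage 3 is full, and every trip lasts at most $n^{1/6}$ steps.

The event $\mathcal E_i$ is determined at the start of stage $i$.

View the observations at each state as read from a pre-sampled i.i.d. sequence. Let $e_{s,j}$ be the relative error of the variance estimate from its first $j$ pairs. Raising an estimate to $1/n\le v_0$ can only reduce its error. Hoeffding's inequality gives $\Pr(e_{s,j}^2>\omega/8)\le2e^{-jv_0^2\omega}$, and both plans use at least $k$ pairs per state.

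Given an accurate plan, $B^{(i)}_s$ is a sum of $N_i\ge u$ independent variables in $[0,\tau]$, each of mean at least $\tau\omega/2$. By Chernoff's bound, stage $i$ fails to be full with probability at most $Se^{-u\omega/16}$. There are at most $n$ trips, and by Markov's inequality and the Markov property each exceeds $\ell\lceil2D\rceil$ steps with probability at most $2^{-\ell}$. A union bound gives $\Pr(\mathcal E^c)\le n^{-10}$.

On $\mathcal E$ we have $W\le(2kS+J_2+J_3)(n^{1/6}+1)$. Using first $J_i\le N_i$ and then the $L^2$ bound on $J_i$,
$$\mathbf 1_{\mathcal E}W\le\mathsf Pn^{5/6},\qquad\|\mathbf 1_{\mathcal E}W\|_{L^2}\le\mathsf Pn^{1/2}. \tag{6}$$
Hence on $\mathcal E$, stage 3 starts before time $n$, and $T_s\ge n\eta^*_s/8-W-\tau\ge n\eta_s^*/16$.

*Step 2: The plans.* The variable $(X-X')^2/2$ has variance at most $\kappa v_s^2$. Doob's inequality for the reverse martingale $(e_{s,j})_j$ gives $\mathbb E\sup_{j\ge j_0}e_{s,j}^2\le4\kappa/j_0$.

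The first plan uses at least $u$ pairs at each state. On $\mathcal E_3$, the second uses at least $n\eta^*_s/(16u)$ pairs at $s$. Put $R_i=G(\hat\eta^{(i)})+\|\hat\eta^{(i)}-\eta^*\|_*^2$. Lemma 2 and $\sum_sr_s\le2SD$ give
$$\mathbb E[\mathbf 1_{\mathcal E_2}R_2]\le\frac{C\kappa}u,\qquad\mathbb E[\mathbf 1_{\mathcal E_3}R_3]\le\frac{C\kappa u}n\sum_sr_s\le\frac{C\kappa}{u^2}. \tag{7}$$

*Step 3: The linear term.* The gaps are nonnegative, so in Lemma 1(a) we may sum them over the completed run. By Lemma 1(b) and $\Delta\le1+D$, stage 1 and all later trips contribute at most $CSDu=Cn/u^2$ in expectation. By Theorem 1 and Lemma 1(c), the blocks of stage $i$ contribute $n_i\mathbb E\,G(\hat\eta^{(i)})$. Since $G(\hat\eta^{(i)})\le1$ always, (7) yields
$$\mathbb E\,G(T/n)\le C\kappa/u^2. \tag{8}$$

*Step 4: The quadratic term.* Fix an accurate plan $\hat\eta$, and let $b_s$ count the visits to $s$ in one block started from $\hat\eta$. By Lemma 1(a), the expected number of visits to $s$ in any $\tau$ steps is at most $(\tau+D)/r_s$. Expanding $b_s^2$ over pairs of times and conditioning at the earlier one,
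$$\mathbb Eb_s^2\le2\tau\hat\eta_s(\tau+D)/r_s .$$
On $\mathcal E_i$, conditionally on the start of stage $i$, Theorem 1 therefore gives
$$\mathbb E\|B^{(i)}-n_i\hat\eta^{(i)}\|_*^2\le N_i\sum_s\frac{r_s}{\eta^*_s}\mathbb Eb_s^2\le4Sn_i(\tau+D)\le\frac{Cn^2}{u^2}.$$
Now write
$$T-n\eta^*=\sum_{i=2}^3\big(B^{(i)}-n_i\hat\eta^{(i)}\big)+\sum_{i=2}^3n_i\big(\hat\eta^{(i)}-\eta^*\big)+x .$$
The remainder satisfies $\|x\|_*\le\|x\|_\infty/\omega\le(W+2\tau)/\omega$. We bound the second sum by (7) and the remainder by (6), using $\mathsf Pn^{1/2}\le n/u$. This gives
$$\mathbb E\big[\mathbf 1_{\mathcal E}\|T/n-\eta^*\|_*^2\big]\le C\kappa/u^2. \tag{9}$$

*Step 5: From counts to errors.* Let $O_s$ be the number of observations at $s$ in stages 1 and 2, up to time $n$. Let $Z_s$ be their centered sum, and put $\Xi_s=Z_s^2-v_sO_s$. Optional stopping gives $\mathbb E\,\Xi_s=0$. On $\mathcal E$,
$$O_s\le8n\eta_s^*/u+|B_s^{(2)}-n_2\hat\eta_s^{(2)}|+W .$$
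The middle term has $L^2$ norm at most $\tau\sqrt{N_2}\le\mathsf Pn^{1/2}$. Together with (6) and $O_s\le n$, this gives $\|O_s\|_{L^2}\le Cn\eta_s^*/u$. By (4),
$$\|\Xi_s\|_{L^2}\le Cv_sn\eta^*_s/u .$$

Neither the trajectory nor $\mathcal E$ depends on the observations of stage 3. Conditionally on the trajectory, the learner's randomness and the earlier observations, the mean squared error at $s$ on $\mathcal E$ is
$$\frac{Z_s^2+(T_s-O_s)v_s}{T_s^2}=\frac{v_s}{T_s}+\frac{\Xi_s}{T_s^2}.$$
Let $z_s=T_s/(n\eta^*_s)$, which is at least $1/16$ on $\mathcal E$. Using (2) and $\mathbb E\,\Xi_s=0$,
$$\rho_n\le\mathbb E\,G(T/n)+16\,\mathbb E\big[\mathbf 1_{\mathcal E}\|T/n-\eta^*\|_*^2\big]+\sum_sw_s\frac{\mathbb E[\mathbf 1_{\mathcal E}\Xi_s(z_s^{-2}-1)]}{v_sn\eta^*_s}+\mathsf Pn^{-8}.$$
The last term covers all contributions of $\mathcal E^c$, because squared errors are at most $1$, $G(T/n)\ge-D$ and $|\Xi_s|\le n^2$.

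On $\mathcal E$ we have $|z_s^{-2}-1|\le C|z_s-1|$. By Cauchy–Schwarz and (9), the sum over $s$ is at most
$$\frac Cu\sum_sw_s\|\mathbf 1_{\mathcal E}(z_s-1)\|_{L^2}\le\frac{C\sqrt\kappa}{u^2}.$$
Combining this with (8), (9) and $\kappa\ge1$ gives $\rho_n\le C\kappa/u^2$. ∎

***Proof of Lemma 3.*** The last action does not affect $T$, so assume it is *work*. Let $K$ be the number of *move* actions. The next state has $b=1$ with probability $1/2$ after *work* and $\varepsilon/2$ after *move*. Hence $\alpha\ge\mathbb EK/(4n)\ge0$. If $L$ is the number of site changes caused by moves, then $\mathbb EL\le\mathbb EK/d\le4n\alpha/d$.

Let $i_t$ be the site at step $t$. Let $\xi_t$ indicate a displacement, and let $I_t$ be its uniformly random destination site. For each site $i$, define the martingale
$$M_\ell(i)=\sum_{t\le\ell}\Big[\xi_t\big(\mathbf 1\{I_t=i\}-\mathbf 1\{i_t=i\}\big)-\varepsilon\big(\tfrac1m-\mathbf 1\{i_t=i\}\big)\Big].$$
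Its increments are bounded by one. Their conditional variance lies in $[\varepsilon/4,\varepsilon]$ when $i_t=i$, and in $[\varepsilon/(2m),\varepsilon/m]$ otherwise.

Let $\sigma$ be the first time at which site $i$ has been occupied at least $n/m$ times, or $n$ if there is no such time. Then $U/4\le\langle M(i)\rangle_\sigma\le3U$. Thus $\mathbb EM_\sigma(i)^2\ge U/4$, and $\mathbb EM_\sigma(i)^4\le CU^2$ by (4). Optional stopping and Hölder's inequality give, for a universal $c_1>0$,
$$\mathbb E|M_n(i)|\ge\mathbb E|M_\sigma(i)|\ge\frac{(\mathbb EM_\sigma(i)^2)^{3/2}}{(\mathbb EM_\sigma(i)^4)^{1/2}}\ge c_1\sqrt U .$$

Every change of site is due to a displacement or a move. Summing the changes of $\mathbf 1\{i_t=i\}$ over $t\le n$,
$$\varepsilon\big(T_{(i,0)}+T_{(i,1)}-n/m\big)=M_n(i)+(\text{net moves into }i)+\mathbf 1\{i_1=i\}-\mathbf 1\{i_{n+1}=i\}.$$
Take absolute values, sum over $i$, and take expectations. Since $\varepsilon n=mU$,
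$$mU\beta\ge c_1m\sqrt U-8n\alpha/d-2 .$$
If $\alpha\le c_1dm\sqrt U/(32n)$ and $U_0$ is large enough, the right side is at least $c_1m\sqrt U/2$. ∎

***Proof of Theorem 4(a).*** Take
$$d=D/16,\qquad m=\min\big\{\lfloor S/2\rfloor,\lfloor U_0^{-3/4}\sqrt{n/D}\rfloor\big\},\qquad U=\big(n/(dm^2)\big)^{2/3}.$$
For $n\ge CD$ we have $m\ge2$, $U\ge U_0$ and $\varepsilon=mU/n=(nd^2m)^{-1/3}\le1/2$. The function
$$F(x)=\tfrac14\|x-\bar\eta\|_2^2+\tfrac12\sum_ix_{(i,0)}$$
is convex and satisfies Assumption 3. By Cauchy–Schwarz,
$$\mathbb E\,F(T/n)-F(\bar\eta)\ge\frac\alpha2+\frac{\beta^2}{8m}.$$
Since $dm\sqrt U/n=1/(mU)$, Lemma 3 bounds the right side below by $c/(mU)=c(md^2/n^2)^{1/3}\ge c\gamma_n$. Finally, $\bar\eta\in\mathcal H$. ∎

***Proof of Theorem 4(b).*** Decreasing $S$ by one if necessary, let $S=2m$. Put $d=D/16$, $u=(n/(SD))^{1/3}$ and $\varepsilon=1/(2Du)$, so that $U=u^2$. By hypothesis, $u$ exceeds a large constant.

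*Step 1: Counts.* Let $c_s=4$ for states with $b=1$, and $c_s=1$ otherwise. Put
$$t_0=\lceil n/(4S)\rceil\le n/(3S),\qquad T'_s=\max\{T_s,t_0\},\qquad y_s=ST_s/n .$$
The function $\varphi(x)=x^2/(1+x)$ is convex and increasing on $[0,\infty)$, and
$$\frac n{ST'_s}\ge1+(1-y_s)+\varphi(|y_s-1|). \tag{10}$$
If $T_s\ge t_0$, this follows from $1/y=2-y+(y-1)^2/y$. Otherwise the left side is at least $3$ and the right side is at most $5/2$.

We have $\sum_sc_s=5S/2$ and $\mathbb E\sum_sc_s(1-y_s)=3S\alpha$. Multiply (10) by $c_s$, sum, and apply Jensen's inequality and Lemma 3. For every policy,
$$\mathbb E\sum_s\frac{c_s}{T'_s}\ge\frac{5S^2}{2n}\Big(1+\frac65\alpha+\frac25\varphi(\beta)\Big)\ge\frac{5S^2}{2n}\Big(1+\frac c{u^2}\Big). \tag{11}$$

*Step 2: Observation laws.* Let $q_0$ be the five-point Gauss–Hermite distribution. It is supported in $[-3,3]$, and its first nine moments are those of $\mathcal N(0,1)$. Its cumulant generating function $A$ therefore satisfies $A''(\theta)=1+O(\theta^8)$ near zero. The tilted law $q_\theta(x)=q_0(x)e^{\theta x-A(\theta)}$ has mean $A'(\theta)$ and variance $A''(\theta)$.

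At state $s$, the observation is $1/2+\sqrt{c_s}X/12$ with $X\sim q_{\theta_s}$. Draw the parameters $\theta_s$ independently from the density
$$\psi(\theta)=\delta^{-1}\cos^2\big(\pi\theta/(2\delta)\big)\quad\text{on }[-\delta,\delta],\qquad\delta=u^{-1/3}.$$
For large $u$, all these instances satisfy Assumption 2 with $v_0=1/200$ and $\kappa=4$. They also satisfy
$$\Phi^*\le\Phi(\bar\eta)\le\frac{5S^2}{288}(1+C\delta^8). \tag{12}$$

*Step 3: Arbitrary estimators.* We use integration by parts, as in the van Trees inequality [19], but apply it to each transcript separately. This keeps the random count in the denominator.

Fix $s$, the other parameters and the learner's randomness. Give the estimator extra observations at $s$, so that it has $T'=T'_s$ of them. A transcript then has probability proportional to $e^{T'(\theta\bar X-A(\theta))}$ as a function of $\theta=\theta_s$, where $\bar X$ is the average of the $T'$ unscaled observations.

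For a fixed transcript, let $[f]$ be the integral over $[-\delta,\delta]$ of $f(\theta)$ times the probability of the transcript. Put $\zeta=A'(\theta)-\bar X$. If $f$ is smooth on this interval and vanishes at $\pm\delta$, then $[f']=T'[f\zeta]$. Applying this to $\psi$, $\psi\zeta$ and $\psi'$ gives
$$[\psi\zeta]=\frac{[\psi']}{T'},\qquad[\psi\zeta^2]=\frac{[\psi A'']}{T'}+\frac{[\psi'']}{T'^2}.$$
For any value $\hat a$ of the estimate of $A'(\theta)$, minimization over $\hat a$ and Cauchy–Schwarz yield
$$[\psi\,(\hat a-A')^2]\ge[\psi\zeta^2]-\frac{[\psi\zeta]^2}{[\psi]}\ge\frac{[\psi A'']}{T'}+\frac{[\psi''-\psi'^2/\psi]}{T'^2}.$$
Here $\psi''-\psi'^2/\psi=-\pi^2/(2\delta^3)$ is constant, and $T'\ge t_0$. Summing over transcripts,
$$\mathbb E(\hat a-A'(\theta_s))^2\ge(1-C\delta^8)\,\mathbb E\frac1{T'_s}-\frac{\pi^2}{\delta^2t_0^2}.$$

Multiply by $c_s/144$, sum over $s$, and use (11), which holds for every value of the parameters. On average over the prior,
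$$n\sum_s\mathbb E(\hat\mu_s-\mu_s)^2\ge\frac{5S^2}{288}\Big(1+\frac c{u^2}-C\delta^8-\frac{CS}{\delta^2n}\Big).$$
We have $\delta^8=u^{-8/3}$ and $S/(\delta^2n)\le u^{-7/3}$, and both are $o(u^{-2})$. Comparing with (12), some instance in the support of the prior has $\rho_n\ge c/u^2$. ∎
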